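# Universal Consistency of Dirichlet Logistic Gaussian Processes for Evaluation of Black-Box Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet logistic Gaussian process (DLGP) of Oura and Ito estimates, at each input, the probabilities of the performance levels of a black-box stochastic system. Convergence theory for logistic Gaussian processes (LGPs) relies on global conditions on the true distribution, which cannot be checked for a black box. In this paper, we remove these conditions. For Matérn kernels of any smoothness and dimension, the DLGP is strongly consistent in integrated error for every system and every input density. It also converges at every Lebesgue point at which the levels have positive density, whatever zeros, jumps, or atoms occur elsewhere. Smoothness at that single point yields a rate arbitrarily close to the minimax one. As a consequence, Matérn LGP posteriors are $L^1$-consistent at every density. We also show that the original convergence theorem is false under its stated assumptions. With the Gaussian kernel and a generic continuous system, the estimates at a fixed interior input accumulate at every probability vector.

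## 1 Introduction

A guarantee for the evaluation of a black-box system should not depend on unknown properties of the system. Switching controllers make the performance distribution discontinuous in the input, some performance levels are unreachable from some inputs, and clipped inputs have no density.

In [1], Oura and Ito have proposed the DLGP, which combines density-based pseudo-counts [2] with LGP posteriors. Their Theorem 1 states that the mean of the resulting Dirichlet field converges to the true probability vector at each input and that its covariance vanishes. Its proof infers pointwise convergence of the posterior mean and standard deviation of a density from weak consistency. This step is not valid, because evaluation at a point is not weakly continuous. In [3], a convergence result has been obtained for related pseudo-counts, with pointwise consistency of the density estimator as a hypothesis.

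Much is known about LGPs themselves. Consistency has been derived from the Kullback–Leibler (KL) support condition in [4], and Hellinger rates have been obtained in [5, 6]. For series priors on the log-density, supremum-norm rates are given in [7, 8] and Sobolev-norm rates in [9]. These results leave two issues open. (a) They need the truth to lie in the KL support, which excludes all densities of infinite entropy and all distributions with a singular part. (b) Those that control values at a point need a smooth log-density on the entire region.

In this paper, we address both issues by using neither tests nor prior mass bounds for the positive result. We show that the posterior mean of the latent function solves a semilinear elliptic equation, and we analyze this equation near one point.

We make three contributions:

1. We prove consistency of the Matérn DLGP, in integrated error and at Lebesgue points, with no global condition on the system. This includes $L^1$-consistency of the LGP posterior at every density.
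2. We obtain a nearly minimax rate from smoothness at one point, and the exact limit of the scaled Dirichlet covariance.
3. We disprove Theorem 1 of [1] for the Gaussian kernel. Hence some further restriction on the kernel is necessary.

Several ingredients come from earlier work. Our equation is a perturbation of the optimality condition for penalized likelihood [10]. We derive it by posterior integration by parts, used for other purposes in [11], and by Hargé's inequality [12]. Selecting an extremal scale is a device from elliptic regularity theory [13]. The counterexample adapts the idea of Fejér's divergent Fourier series [14], and its category formulation follows Freedman [15].

Section 2 states the problem. Section 3 recalls the DLGP and derives the equation. Section 4 proves the main theorem, and Section 5 presents the counterexample.

**Notations.** $B(x,r)$ is a closed ball and $B_r=B(0,r)$. For a signed measure, $|\cdot|$ denotes total variation. We fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B_1$ and is supported in $B_2$. The space $C^\beta$ consists of functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$. Positive constants $c,C$ may change between occurrences.

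## 2 Problem setup

Let $\mathcal X\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain, such as a box. We observe $N$ i.i.d. pairs $(x_i,y_i)$ of an input and a trajectory. A robustness degree $\rho$ and a partition of $\mathbb R$ into levels $L_1,\dots,L_m$, $m\ge2$, define

$$\pi_l(x)=\Pr(\rho(y)\in L_l\mid x),\qquad P_l(A)=\Pr(x\in A,\ \rho(y)\in L_l),\qquad w_l=P_l(\mathcal X).$$

The input distribution is arbitrary, and $p$ denotes the density of its absolutely continuous part.

We call an interior point $x$ a *Lebesgue point* if, for every $l$,

$$\big|P_l-p(x)\pi_l(x)\,\mathrm{Leb}\big|(B(x,r))=o(r^d)\quad\text{as }r\to0.$$

Almost every point has this property by Lebesgue's differentiation theorem. So does every interior continuity point of $p$ and $\boldsymbol\pi$ near which there is no singular part. We call $x$ *$\beta$-smooth* if there are polynomials $T_l$ with $T_l(x)=p(x)\pi_l(x)$ and

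$$|P_l-T_l\,\mathrm{Leb}|(B(x,r))=O(r^{d+\beta}).$$

**Problem 1.** Determine whether, and how fast, the DLGP recovers $\boldsymbol\pi$ when no global condition is imposed on $P_1,\dots,P_m$.

**Remark 1.** This generality is already needed for the path planning example of [1]. Its inputs are Gaussian mixture samples clipped to a square, so their distribution has a singular part on the boundary.

## 3 Dirichlet Logistic Gaussian Process

### 3.1 Model

An LGP is the random density $p_f=e^f/\int_{\mathcal X}e^f$ on $\mathcal X$, where $f\sim\mathcal{GP}(0,g(\cdot,\cdot|\boldsymbol\theta))$ and $\boldsymbol\theta\sim H$. Let $p_{\mathrm E}(x|l)$ and $p_\sigma(x|l)$ be the exact posterior mean and standard deviation of $p_f(x)$, given the $N_l$ inputs of level $l$. For $\lambda\ge0$ and $\boldsymbol\alpha_{\mathsf{prior}}\in\mathbb R_{>0}^m$, the DLGP [1] assigns to $x$ the Dirichlet distribution with parameters

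$$\hat\alpha_{\mathsf{post},l}(x)=N_l\max\{p_{\mathrm E}(x|l)-\lambda p_\sigma(x|l),0\}+\alpha_{\mathsf{prior},l}.$$

With $\hat\alpha_0=\sum_l\hat\alpha_{\mathsf{post},l}$, its mean and covariance are

$$\hat{\boldsymbol\pi}_E=\frac{\hat{\boldsymbol\alpha}_{\mathsf{post}}}{\hat\alpha_0},\qquad \hat{\boldsymbol\pi}_V=\frac{\operatorname{diag}\hat{\boldsymbol\pi}_E-\hat{\boldsymbol\pi}_E\hat{\boldsymbol\pi}_E^\top}{\hat\alpha_0+1}.\tag{1}$$

Throughout the paper, $H$ is any distribution with compact support in $(0,\infty)^2$. In Sections 3 and 4, $g$ is the Matérn kernel of smoothness $\nu>0$:

$$g(x,x'|\boldsymbol\theta)=\frac{\theta_1}{(2\pi)^d}\int\frac{e^{i\xi\cdot(x-x')}}{(\theta_2^2+|\xi|^2)^s}\,d\xi,\qquad s=\nu+\frac d2.\tag{2}$$

Let $W$ be the Sobolev space of order $s$ on $\mathbb R^d$. For $k>0$, put

$$\langle u,v\rangle_{[k]}=(2\pi)^{-d}\int(k^2+|\xi|^2)^s\,\hat u\,\overline{\hat v}\,d\xi .$$

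We write $\|\cdot\|_{[k]}$ for the associated norm, $\|\cdot\|=\|\cdot\|_{[1]}$, and $\|\cdot\|_*$ for the Sobolev norm of order $s-\frac12>0$. The reproducing kernel Hilbert space (RKHS) of (2) is $W$ with inner product $\theta_1^{-1}\langle\cdot,\cdot\rangle_{[\theta_2]}$.

The space $W$ is an algebra and embeds in $C^\gamma$ for some $\gamma\in(0,1)$. For $k\ge1$, the Fourier representation gives

$$\|u\|_\infty\le Ck^{-\nu}\|u\|_{[k]},\qquad \|u\|_{[k]}^2\asymp\|u\|^2+k^{2s}\|u\|_{L^2}^2,\qquad \|u\|_*\le k^{-1/2}\|u\|_{[k]}.\tag{3}$$

If $u$ has $\gamma$-Hölder constant $\Lambda$ on $\mathcal X$ or on a fixed ball, then $u\ge\max u-1$ on a set of volume at least $c(2+\Lambda)^{-d/\gamma}$. Therefore

$$\int e^u\le C\quad\Longrightarrow\quad\max u\le C'\log(2+\Lambda).\tag{4}$$

### 3.2 Equation for the Posterior Mean

We consider one LGP and $n\ge2$ arbitrary inputs with empirical measure $\mu_n$. In this subsection, $\mathbb E$, $\operatorname{sd}$ and $p_{\mathrm E}=\mathbb Ep_f$ refer to the posterior given $\boldsymbol\theta$.

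**Lemma 1.** *Let $0<\beta<\nu$, and let $\mathcal D$ be a ball containing $\mathcal X$. There are $\bar f\in W$, $c_0\in\mathbb R$, and functions $b,\kappa_f$ on $\mathcal D$ with the following properties. The constants depend on neither $n$, the inputs, nor $\boldsymbol\theta\in\operatorname{supp}H$.*

*(a) On $\mathcal X$, $p_{\mathrm E}=e^{\bar f+c_0+b}$ and $p_f=p_{\mathrm E}\kappa_f$. Moreover, $\|b\|_{C^\beta}+\mathbb E\|\kappa_f\|_{C^\beta}^2\le C$.*

*(b) For $\psi\in W$, $(n\theta_1)^{-1}\langle\bar f,\psi\rangle_{[\theta_2]}=\int\psi\,d\mu_n-\int_{\mathcal X}\psi p_{\mathrm E}$.*

*(c) For $\psi\in W$, $\operatorname{sd}(\int_{\mathcal X}\psi p_f)\le C\|\psi\|/n+(n^{-1}\int_{\mathcal X}\psi^2p_{\mathrm E})^{1/2}$.*

*(d) $\|\bar f\|+|c_0|\le C\sqrt{n\log n}$.*

*Proof.* Write $f=\sum_jZ_je_j$, where $(e_j)$ is an orthonormal basis of the RKHS and the $Z_j$ are independent standard normal under the prior. Matérn paths belong to $C^{\beta'}(\mathcal D)$ for every $\beta'<\nu$. Hence the series converges a.s. in $C^\beta(\mathcal D)$, and $\|f\|_{C^\beta}$ has all exponential moments under the prior, uniformly in $\boldsymbol\theta$. See [16] for these standard facts.

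The logarithmic derivative of the posterior density in $Z_j$ is

$$\Lambda_j=-Z_j+n\Big(\int e_j\,d\mu_n-\int e_jp_f\Big).$$

Integration by parts in $Z_j$ gives

$$\mathbb E\Lambda_j=0,\qquad \mathbb E\Lambda_j^2=-\mathbb E\,\partial_j\Lambda_j\le1+n\int e_j^2p_{\mathrm E}.\tag{5}$$

Finite measures are bounded functionals on $W$. Thus the first identity shows that the posterior mean $\bar f=\sum_j(\mathbb EZ_j)e_j$ lies in $W$ and satisfies (b).

Hargé's inequality [12] states the following: if a random vector $Z$ has a log-concave density with respect to the law of a standard Gaussian vector $G$, then $\mathbb E\Phi(Z-\mathbb EZ)\le\mathbb E\Phi(G)$ for every convex $\Phi$. Our likelihood is log-concave in $f$. We apply the inequality with $f$ replaced by its $J$-th partial sum $f_J$, also in the likelihood, and let $J\to\infty$. Dominated convergence applies because $\sup_J\|f_J\|_{C^\beta}$ has all exponential moments by Fernique's theorem. We obtain

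$$\operatorname{sd}(Z_1)\le1,\qquad \mathbb E\exp(t\|f-\bar f\|_{C^\beta})\le C_t\quad(t>0).\tag{6}$$

Choose $e_1$ proportional to $\psi$. Then (c) follows from (5), (6) and $n\operatorname{sd}(\int e_1p_f)\le\operatorname{sd}(Z_1)+\operatorname{sd}(\Lambda_1)$.

Next, $p_f=p_{\bar f}u_f$ with $u_f=e^{f-\bar f}/\int e^{f-\bar f}p_{\bar f}$. On $\mathcal D$ we have

$$u_f\ge e^{-2\|f-\bar f\|_\infty},\qquad \|u_f\|_{C^\beta}\le Ce^{C\|f-\bar f\|_{C^\beta}}.$$

By (6) and Jensen's inequality, (a) holds with $b=\log\mathbb Eu_f$, $\kappa_f=e^{-b}u_f$ and $c_0=-\log\int_{\mathcal X}e^{\bar f}$.

Finally, take $\psi=\bar f$ in (b). Since $\int p_{\mathrm E}\log p_{\mathrm E}\ge-\log\mathrm{Leb}(\mathcal X)$, (a) and (4) give

$$\frac{c\|\bar f\|^2}{n}\le\max_{\mathcal X}\log p_{\bar f}-\int p_{\mathrm E}(\log p_{\mathrm E}-b)\le C\log(2+\|\bar f\|).$$

Together with $|c_0|\le C(1+\|\bar f\|)$, this proves (d). ∎

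## 4 Theoretical Analysis for Arbitrary Systems

**Theorem 1.** *Consider the DLGP with the kernel (2), for any $d\ge1$ and $\nu>0$. For every system and every input distribution, the following statements hold with probability one, simultaneously for all $x$, $\lambda$ and $\boldsymbol\alpha_{\mathsf{prior}}$, as $N\to\infty$.*

*(i) If $x$ is a Lebesgue point with $p(x)>0$, then $\hat{\boldsymbol\pi}_V(x)\to\mathbf 0$. If also $\pi_l(x)>0$ for all $l$ with $w_l>0$, then*

$$\hat{\boldsymbol\pi}_E(x)\to\boldsymbol\pi(x),\qquad N\hat{\boldsymbol\pi}_V(x)\to\frac{\operatorname{diag}\boldsymbol\pi(x)-\boldsymbol\pi(x)\boldsymbol\pi(x)^\top}{p(x)}.$$

*(ii) If $x$ satisfies all conditions in (i) and is $\beta$-smooth with $0<\beta<\nu$, then*

$$|\hat{\boldsymbol\pi}_E(x)-\boldsymbol\pi(x)|=O\big(N^{-\beta/(2\nu+d)}\big).$$

*(iii) Without any condition,*

$$\int_{\mathcal X}\big(|\hat{\boldsymbol\pi}_E-\boldsymbol\pi|+|\hat{\boldsymbol\pi}_V|\big)\,p\,dx\to0.$$

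*(iv) If $w_l>0$ and $P_l/w_l$ has a density $p(\cdot|l)$, then the $l$-th posterior expectation of $\int|p_f-p(\cdot|l)|$ tends to $0$.*

At a $\nu$-smooth point, (ii) gives every exponent below the minimax exponent $\nu/(2\nu+d)$ [17].

The proof uses three more lemmas. In them, $\mu$ is any probability measure on $\mathcal X$, and $\mu_n$ is the empirical measure of an i.i.d. sequence from $\mu$. The first controls the sampling error at all locations and scales.

**Lemma 2.** *With probability one, for all large $n$, all $x\in\mathcal X$, $r\in[1/n,1]$, $k\in[1,n]$, and all $\psi\in W$ supported in $B(x,2r)$,*

$$\Big|\int\psi\,d(\mu_n-\mu)\Big|\le C\left(\sqrt{\frac{\mu(B(x,4r))\log n}{n}}+\frac{\log n}{n}\right)k^{-\nu}\|\psi\|_{[k]}.$$

*Proof.* We use Bernstein's inequality in Hilbert space [18]. For i.i.d. vectors with norm at most $A$ and second moment at most $\sigma^2$, the sample mean is within $C(\sigma\sqrt{t/n}+At/n)$ of its expectation with probability at least $1-2e^{-t}$.

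For a ball $B$, apply this to $k^\nu1_B(x_i)\delta_{x_i}$ in the dual of $(W,\|\cdot\|_{[k]})$. By (3), we may take $A=C$ and $\sigma^2=C\mu(B)$. There is a family of $O(n^{d+1})$ balls that contains, for each $(x,r)$, a ball between $B(x,2r)$ and $B(x,4r)$. It also suffices to treat integer $k$. A union bound with $t=(d+4)\log n$ and the Borel–Cantelli lemma finish the proof. ∎

The next lemma localizes the form in Lemma 1(b), which is nonlocal unless $s$ is an integer.

**Lemma 3.** *Let $0<\varepsilon\le1$ and $0\le\tau<2s$. Suppose that $U\in W$ satisfies $\|\chi(\cdot/4)U\|\le M$ and $|U(z)|\le M|z|^\tau$ for $|z|\ge4$. Put $\phi=\chi U$. Then, for $\psi\in W$ and with constants independent of $\varepsilon$,*

$$|\langle U,\chi\psi\rangle_{[\varepsilon]}|\le CM\|\psi\|,\qquad \langle U,\chi\phi\rangle_{[\varepsilon]}\ge c\|\phi\|^2-CM\|\phi\|_*.$$

*Proof.* We have $\|\phi\|\le CM$ and $\|\phi\|_{[\varepsilon]}^2\ge2^{-s}\|\phi\|^2-\|\phi\|_{L^2}^2$. Hence both claims follow from

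$$|\langle U,\chi\psi\rangle_{[\varepsilon]}-\langle\phi,\psi\rangle_{[\varepsilon]}|\le CM\|\psi\|_*.\tag{7}$$

Put $u=\chi(\cdot/4)U$, so that $\phi=\chi u$. Away from the origin, the convolution kernel of $(1-\Delta)^s$ is bounded by $C|z|^{-d-2s}$ [19, Ch. VI, §4]. By scaling, the same bound holds for $(\varepsilon^2-\Delta)^s$. Since $U-u$ vanishes on $B_4$,

$$|\langle U-u,\chi\psi\rangle_{[\varepsilon]}|\le CM\|\chi\psi\|_{L^1}\int_{|z|\ge4}|z|^{\tau-d-2s}dz\le CM\|\psi\|_*.$$

The symbol $a(\xi)=(\varepsilon^2+|\xi|^2)^s$ satisfies $|\nabla a(\xi)|\le C(1+|\xi|)^{2s-1}$ because $2s>1$. Therefore

$$|a(\xi)-a(\xi')|\le C(1+|\xi-\xi'|)^{2s+1}(1+|\xi|)^s(1+|\xi'|)^{s-1/2}.$$

The difference $\langle u,\chi\psi\rangle_{[\varepsilon]}-\langle\chi u,\psi\rangle_{[\varepsilon]}$ is a constant multiple of

$$\iint(a(\xi)-a(\xi'))\,\hat\chi(\xi'-\xi)\,\hat u(\xi)\,\overline{\hat\psi(\xi')}\,d\xi\,d\xi'.$$

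As $\hat\chi$ decays rapidly, Young's convolution inequality bounds this by $C\|u\|\|\psi\|_*$. This proves (7). ∎

The central lemma bounds the posterior error at a point by the behavior of $\mu$ around that point.

**Lemma 4.** *Fix a sample sequence for which Lemma 2 holds, and let $0<\beta<\nu$. Let $x$ be an interior point and $Q$ a polynomial such that*

$$\omega(r):=r^{-d}\,|\mu-e^Q\,\mathrm{Leb}|(B(x,2r))\to0\quad\text{as }r\to0.$$

*Put $h=n^{-1/(2s)}$ and $\eta_n=h^\beta+\sup_{h\le r\le1}(h/r)^\beta\omega(r)$. Then $\eta_n\to0$ and*

$$|p_{\mathrm E}(x)-e^{Q(x)}|+p_\sigma(x)=O(\eta_n).$$

*Proof.* The function $\omega$ is bounded on $(0,1]$, so splitting the supremum at $r=\sqrt h$ shows that $\eta_n\to0$. We prove the estimate conditionally on $\boldsymbol\theta$, uniformly over $\operatorname{supp}H$. The laws of total expectation and total variance then give it for the full posterior. We take $x=0$ and $n$ large.

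*Step 1: rescaling.* Let $T$ be the Taylor polynomial of $b$ at $0$ of degree $\lceil\beta\rceil-1$. Define

$$V=\bar f+\chi\cdot(c_0+T-Q),\qquad q=e^{Q+b-T}.$$

By Lemma 1, $\|V\|\le Ch^{-s}\sqrt{\log n}$. On $B_1\cap\mathcal X$ we have

$$p_{\mathrm E}=qe^V,\qquad c\le q\le C,\qquad |q(z)-e^{Q(z)}|\le C|z|^\beta .$$

The function $\mathfrak e=(n\theta_1)^{-1}(\theta_2^2-\Delta)^s(V-\bar f)$ satisfies $\|\mathfrak e\|_\infty\le C\delta_n$, where $\delta_n=h^s\sqrt{\log n}$.

For a scale $r\ge h$, write

$$R=r/h,\qquad U=V(r\,\cdot),\qquad \phi=\chi U,\qquad S(r)=\|\phi\|.$$

Also put $q_r=q(r\,\cdot)$, $\mathfrak e_r=\mathfrak e(r\,\cdot)$ and $\mu_{n,r}(A)=r^{-d}\mu_n(rA)$. Fix $r_1\le\frac12$ such that $B_{2r_1}\subset\mathcal X$ and $\theta_2r_1\le1$ on $\operatorname{supp}H$. For $r\le r_1$ and $\psi\in W$ supported in $B_2$, Lemma 1(b) becomes

$$\frac{\langle U,\psi\rangle_{[\theta_2r]}}{\theta_1R^{2s}}+\int\psi e^Uq_r=\int\psi\,d\mu_{n,r}+\int\psi\,\mathfrak e_r.\tag{8}$$

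For the same $r$ and $\psi$, and for $1\le k\le R$, we claim that

$$\Big|\int\psi\,d\mu_{n,r}-\int\psi q_r\Big|\le CD(r)\,k^{-\nu}\|\psi\|_{[k]},\qquad D(r):=\omega(r)+r^\beta.\tag{9}$$

Indeed, $\mu-q\,\mathrm{Leb}$ contributes at most $CD(r)\|\psi\|_\infty$, to which (3) applies. For $\mu_n-\mu$, apply Lemma 2 to $\psi(\cdot/r)$ with $k/r$ in place of $k$. This substitution leaves $k^{-\nu}\|\psi\|_{[k]}$ unchanged. Since $\mu(B_{4r})\le Cr^d$ and $nr^d\ge h^{-2\nu}$, the resulting factor is at most $Ch^\nu\sqrt{\log n}\le Cr^\beta$. This proves (9). In particular, $\int\chi^2d\mu_{n,r}\le C$.

The function $S$ is continuous, and for each fixed $r_0>0$ the bound on $\|V\|$ gives

$$S(r)\le C(r_0)\,r^\nu h^{-s}\sqrt{\log n}\qquad(r\ge r_0).\tag{10}$$

Because $d+\nu+\beta<2s$, we can choose $\tau_1\in(s,2s)$ so that

$$\tau_2:=d+\beta+\nu\tau_1/s<2s.$$

*Step 2: a growth bound.* We show that there are $K\ge2$ and $r_0\le r_1/2$ such that, for large $n$,

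$$S(r)\le R^{\tau_1}\qquad\text{for all }r\ge Kh.\tag{11}$$

By (10), strict inequality holds for $r\ge r_0$ once $n$ is large. If (11) fails, there is thus a largest $r\in[Kh,r_0)$ with $S:=S(r)=R^{\tau_1}$. We derive a contradiction using constants that do not depend on $K$ or $r_0$.

By maximality, $S(tr)\le t^{\tau_1}S$ for $t\ge1$. By (3), $\sup_{B_t}|U|\le Ct^{\tau_1}S$. Hence Lemma 3 applies at the scales $r$ and $2r$ with $M=CS$. Equation (8) at scale $2r$ with $\psi=\chi^2$ gives

$$\int_{B_2}e^U\le C(1+R^{-2s}S)\le C.$$

The Hölder constant of $U$ on $B_2$ is at most $CS$, so (4) yields $U\le C\log R$ there.

Now take $\psi=\chi^2U$ in (8) at scale $r$. Using $Ue^U\ge-1$ and $U=2\max\{U,0\}-|U|$, we get

$$\frac{\langle U,\chi\phi\rangle_{[\theta_2r]}}{\theta_1R^{2s}}+\int\chi^2|U|\,d\mu_{n,r}\le C(\log R+\delta_nS).$$

Lemma 3 and the interpolation inequality $\|\phi\|_*\le\epsilon\|\phi\|+C_\epsilon\|\phi\|_{L^2}$ give

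$$\langle U,\chi\phi\rangle_{[\theta_2r]}\ge cS^2-C\|\phi\|_{L^2}^2 .$$

Consequently,

$$S^2\le C\big(\|\phi\|_{L^2}^2+R^{2s}\log R+R^{2s}\delta_nS\big),\tag{12}$$

$$\int\chi^2|U|\,d\mu_{n,r}\le C\big(\log R+\delta_nS+R^{-2s}S^2\big).\tag{13}$$

Apply (9) with $k=1$ to $\phi^2$. Since $\|\phi^2\|\le CS^2$ and $\phi^2\le CS\chi^2|U|$,

$$\|\phi\|_{L^2}^2\le CS\int\chi^2|U|\,d\mu_{n,r}+CD(r)S^2.$$

Insert (13) here, substitute the result into (12), and divide by $S^2=R^{2\tau_1}$. As $R\le1/h$, we obtain

$$1\le C\Big(R^{\tau_1-2s}+R^{2s-2\tau_1}\log R+D(r)+h^{\tau_1-s}\sqrt{\log n}\Big).$$

Since $s<\tau_1<2s$, this is impossible when $K$ is large, $r_0$ is small and $n$ is large. This proves (11), and we now fix $K$ and $r_0$.

*Step 3: the posterior mean.* Set

$$k=R^{1-\tau_1/(2s)},\qquad \tilde S(r)=k^{-\nu}\|\phi\|_{[k]} .$$

By (3), $\sup_{B_r}|V|\le C\tilde S(r)$. Moreover, $\tilde S(r)\le k^{d/2}S(r)\le R^{d/2}S(r)$, so (10) gives

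$$R^{-\tau_2}\tilde S(r)\le Cr^{s-\tau_2}h^{\tau_2-d-\nu}\sqrt{\log n}\le Ch^\beta\qquad(r\ge r_0).\tag{14}$$

Here we used $\tau_2>d+\nu+\beta$. The middle expression tends to $0$ as $r\to\infty$. Hence, for a constant $K'\ge K$ chosen below, $R^{-\tau_2}\tilde S(r)$ attains its maximum $A$ over $[K'h,\infty)$ at some $r$.

We claim that $A\le C\eta_n$. By (14), we may assume $r<r_0$. Maximality gives $\tilde S(tr)\le t^{\tau_2}\tilde S(r)$ for $t\ge1$. It follows that

$$S(4r)\le C\|\phi\|_{[k]},\qquad \sup_{B_t}|U|\le Ct^{\tau_2}\|\phi\|_{[k]} .$$

Thus Lemma 3 applies with $M=C\|\phi\|_{[k]}$, and (3) yields

$$\langle U,\chi\phi\rangle_{[\theta_2r]}\ge c\|\phi\|^2-Ck^{-1/2}\|\phi\|_{[k]}^2.$$

By (11) at scale $2r$, we have $|U|\le CR^{\tau_1}$ on $B_2$. On that ball,

$$U(e^U-1)\ge\frac{U^2}{1+|U|}\ge cR^{-\tau_1}U^2=cR^{-2s}k^{2s}U^2.$$

Take $\psi=\chi^2U$ in (8), subtract $\int\psi q_r$ from both sides, and multiply by $R^{2s}$. By (9) and $\delta_n\le CD(r)$,

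$$c\|\phi\|^2+ck^{2s}\|\phi\|_{L^2}^2-Ck^{-1/2}\|\phi\|_{[k]}^2\le CR^{2s}D(r)k^{-\nu}\|\phi\|_{[k]}.$$

These constants do not depend on $K'$. For large $K'$, the left side is at least $c\|\phi\|_{[k]}^2$ by (3). Hence

$$\tilde S(r)\le CR^{2s}k^{-2\nu}D(r)=CR^{\tau_2-\beta}D(r),$$

and $A\le CR^{-\beta}D(r)\le C\eta_n$, as claimed. Evaluating at the scale $K'h$ gives

$$\sup_{B_{2h}}|V|\le C\eta_n.\tag{15}$$

Since $p_{\mathrm E}(0)=e^{Q(0)+V(0)}$, the estimate for the mean follows.

*Step 4: the posterior standard deviation.* By (15), $c\le p_{\mathrm E}(hz)\le C$ on $B_2$. The Gram matrix of the monomials $z^j$, $|j|<\beta$, under the weight $\chi(z)p_{\mathrm E}(hz)$ is therefore uniformly positive definite. So there is a linear combination $\Xi$ of these monomials, with bounded coefficients, such that

$$\int\chi(z)\Xi(z)z^jp_{\mathrm E}(hz)\,dz=1_{\{j=0\}}\qquad(|j|<\beta).$$

Put $\psi=h^{-d}(\chi\Xi)(\cdot/h)$. Taylor expansion of $\kappa_f$ gives

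$$\Big|\int\psi p_f-\kappa_f(0)\Big|\le Ch^\beta\|\kappa_f\|_{C^\beta}.$$

Also $\|\psi\|\le Ch^{-d-\nu}$ and $\int\psi^2p_{\mathrm E}\le Ch^{-d}$. Hence Lemma 1(c) gives $\operatorname{sd}(\int\psi p_f)\le Ch^\nu$. By Lemma 1(a),

$$p_\sigma(0)=p_{\mathrm E}(0)\operatorname{sd}(\kappa_f(0))\le Ch^\beta.\qquad∎$$

*Proof of Theorem 1.* A level with $w_l=0$ is a.s. never observed, so $\hat\alpha_{\mathsf{post},l}/N\to0$. For $w_l>0$, the successive inputs of level $l$ are i.i.d. from $\mu=P_l/w_l$. We work on the probability-one event on which, for each such $l$, Lemma 2 holds, $\mu_n\to\mu$ weakly, and $N_l/N=w_l+O(\sqrt{\log N/N})$. Write $a=p\pi_l/w_l$.

(i) At a Lebesgue point with $a(x)>0$, apply Lemma 4 with the constant $Q=\log a(x)$. This gives

$$p_{\mathrm E}(x|l)\to a(x),\qquad p_\sigma(x|l)\to0,\qquad \hat\alpha_{\mathsf{post},l}(x)/N\to p(x)\pi_l(x).\tag{16}$$

If $p(x)>0$, this applies to at least one level, so $\hat\alpha_0(x)\to\infty$. Under the additional condition, the last limit holds for all levels. The claims follow from (1).

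(ii) Let $Q$ be the Taylor polynomial of $\log(T_l/w_l)$ at $x$ of degree $\lceil\beta\rceil$. Then $\omega(r)=O(r^\beta)$ and $\eta_n=O(n^{-\beta/(2s)})$. Since $\beta/(2s)<\frac12$, the last limit in (16) holds at rate $N^{-\beta/(2s)}$. Now use (1).

(iii) By (16), $p_{\mathrm E}(\cdot|l)\to a$ almost everywhere on $\{a>0\}$. To treat $\{a=0\}$, average Lemma 1(b) over $\boldsymbol\theta$ and use Lemma 1(d). With $n=N_l$,

$$\Big|\int\psi\,d\mu_n-\int\psi\,p_{\mathrm E}(\cdot|l)\Big|\le C\|\psi\|\sqrt{\log n/n}.$$

Restrictions of functions in $W$ are dense in $C(\mathcal X)$, so $p_{\mathrm E}(\cdot|l)\,\mathrm{Leb}\to\mu$ weakly.

Let $\mathcal N$ be a Lebesgue-null set carrying the singular part of $\mu$. Every compact $F\subset\{a=0\}\setminus\mathcal N$ has $\mu(F)=0$, so $\int_Fp_{\mathrm E}(\cdot|l)\to0$ by the portmanteau theorem. By inner regularity, $p_{\mathrm E}(\cdot|l)\to0$ in Lebesgue measure on $\{a=0\}$.

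Thus $\hat\alpha_{\mathsf{post},l}/N\to p\pi_l$ in measure on $\mathcal X$ for every $l$. By (1), $\hat{\boldsymbol\pi}_E\to\boldsymbol\pi$ and $\hat{\boldsymbol\pi}_V\to\mathbf0$ in measure on $\{p>0\}$. Both are bounded, so (iii) follows.

(iv) Here $a=p(\cdot|l)$ integrates to one. Hence

$$\mathbb E\int|p_f-a|=2\,\mathbb E\int\max\{a-p_f,0\}\le2\int\min\{a,\ |p_{\mathrm E}(\cdot|l)-a|+p_\sigma(\cdot|l)\}.$$

The right side tends to $0$ by (16) and dominated convergence. ∎

Informally, distant irregularities can move the latent function by as much as $\sqrt{n\log n}$. The data around $x$ damp this disturbance as the scale decreases to $h$.

**Remark 2.** Pointwise convergence of the mean is not asserted on the boundary, or where a level that occurs elsewhere has probability zero. Regions of the latter kind are covered by (iii). Also, the Dirichlet standard deviation in (i) has order $N^{-1/2}$, which is smaller than the minimax error. It should therefore not be read as a frequentist error bar.

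## 5 Example

### 5.1 Setup

Let $\mathcal X=[-1,1]^d$ and $g(x,x'|\boldsymbol\theta)=\theta_1\exp(-\theta_2|x-x'|^2)$. This kernel has constant variance, Hölder increments and nonsingular Gram matrices, and its sections span a dense subspace of $C(\mathcal X)$. These are the assumptions (A1)–(A4) of [1].

We identify a system and its input density with the functions $a_l=p\pi_l$. Let $\mathcal P$ be the set of $m$-tuples of continuous, strictly positive functions with $\sum_l\int a_l=1$, equipped with the supremum norm. It is an open subset of a complete metric space, and hence a Baire space.

### 5.2 Result

**Theorem 2.** *Fix $\lambda$, $\boldsymbol\alpha_{\mathsf{prior}}$ and a compactly supported $H$, for example a point mass. For every system in a dense $G_\delta$ subset of $\mathcal P$, the following holds with probability one. For every probability vector $\boldsymbol v$, there is a sequence of sample sizes along which*

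$$\hat{\boldsymbol\pi}_E(0)\to\boldsymbol v,\qquad\hat{\boldsymbol\pi}_V(0)\to\mathbf0.$$

By Theorem 1, the Matérn DLGP converges at every interior point for all of these systems.

To prove Theorem 2, we first show that the posterior effectively sees only low-order moments. We use two classical facts about a polynomial $u$ of degree at most $J$ on $\mathcal X$. The absolute values of its coefficients sum to at most $C^J\|u\|_\infty$, and $\|\nabla u\|_\infty\le CJ^2\|u\|_\infty$ (Markov's inequality).

**Lemma 5.** *Fix $\eta\in(0,1)$ and let $K\to\infty$ along a sequence. Let $F=F_K$ be uniformly bounded polynomials of degree at most $K$. Let $\mu=\mu^{(K)}$ be distributions on $\mathcal X$ whose moments of degree at most $(1+\eta)K$ equal those of $p_F$. Suppose that $\log n=(1+\eta/2+o(1))K\log K$. Given $n$ samples from $\mu$, the posterior expectation of $|p_f(0)-p_F(0)|^2$ tends to $0$ in probability.*

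*Proof.* All bounds below are uniform in $\boldsymbol\theta$ and hold for large $K$. With multi-indices $j$ and independent standard normal $Z_j$, the prior is

$$f(x)=\sqrt{\theta_1}\,e^{-\theta_2|x|^2}\sum_jZ_j\frac{(2\theta_2)^{|j|/2}x^j}{\sqrt{j!}}.\tag{17}$$

A union bound shows that $\Gamma=\sup_j2^{-|j|}|Z_j|$ has $\mathbb Ee^{\Gamma^2/4}<\infty$ under the prior. By the Cauchy–Schwarz inequality, the entire extension of $f$ is bounded by $C\Gamma e^{Ct^2}$ on the polydisc of radius $t$. Thus $\|\nabla f\|_\infty\le C\Gamma$, and (4) gives $p_f\le(2+\Gamma)^C$.

Let $J=\lfloor(1+\eta)K\rfloor$. Cauchy's estimate with $t=\sqrt J$ bounds the Taylor remainder of $f$ of degree $J$ on $\mathcal X$ by $\Gamma C^JJ^{-J/2}$. This is at most $e^{-K}$ when $\Gamma\le\sqrt n\log n$.

Put $q=p_F$, which is bounded above and below, and $u=f-F-\int(f-F)q$. The posterior has density proportional to $e^{n\ell}$ with respect to the prior, where

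$$\ell=\int\log(p_f/q)\,d\mu_n=\int u\,d\mu_n-\log\int e^uq.$$

By Chebyshev's inequality, with probability tending to one, all empirical moments of degree at most $J$ are within $n^{-1/4}$ of those of $q$. We work on this event and fix $\varepsilon\in(0,1)$.

Suppose that $\Gamma\le\sqrt n\log n$ and $t:=\|u\|_\infty\ge\varepsilon$. Then $u$ is within $e^{-K}$ of a polynomial of degree at most $J$. The coefficient bound gives $|\int u\,d\mu_n|\le e^{-K}(t+3)$. Markov's inequality shows that $|u|\ge t/2$ on a set of volume at least $cK^{-2d}$. By convexity and the inequality $e^v\ge1+v+v^2/3$ for $|v|\le1$,

$$\log\int e^uq\ge\frac t\varepsilon\log\int e^{\varepsilon u/t}q\ge c\,\varepsilon tK^{-2d}.$$

Since $p_f(0)\le Ce^{2t}$, it follows that

$$(1+p_f(0)^2)e^{n\ell}\le C\exp(-c\,\varepsilon^2nK^{-2d}).\tag{18}$$

On $\{\Gamma>\sqrt n\log n\}$, the left side of (18) is at most $(2+\Gamma)^{Cn}\le e^{\Gamma^2/8}$. Its prior integral over this set is at most $e^{-n}$.

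It remains to bound the normalizing constant from below. Let

$$G(x)=e^{-\theta_2|x|^2}F(x)\sum_{i\le\eta K/8}\frac{(\theta_2|x|^2)^i}{i!}.$$

Then $\|G-F\|_\infty\le e^{-K}$. By (17) and the coefficient bound, the RKHS norm of $G$ satisfies

$$\|G\|_g^2\le\exp\big((1+\eta/4+o(1))K\log K\big)\le ne^{-K}.$$

Consider the event that $|Z_j|\le e^{-2K}$ for $|j|\le K$ and $|Z_j|\le2^{|j|}$ otherwise. It has prior probability at least $e^{-CK^{d+1}}$ and implies $\|f\|_\infty\le e^{-K}$. By the Cameron–Martin formula, shifting a centered ball by $G$ multiplies its probability by at least $e^{-\|G\|_g^2/2}$ [16]. Since $\ell\ge-4e^{-K}$ when $\|f-F\|_\infty\le2e^{-K}$, the normalizing constant is at least $\exp(-5ne^{-K})$.

Comparing these bounds, the posterior integral of $1+p_f(0)^2$ over $\{\|u\|_\infty\ge\varepsilon\}$ tends to $0$. On the complement, $|\log(p_f(0)/q(0))|\le2\varepsilon$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

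Next, a uniformly small change of a density can make its moments agree with those of a density having almost any prescribed value at $0$.

**Lemma 6.** *Let $a$ be a continuous positive density on $\mathcal X$, and let $v,\delta>0$. For every sufficiently large integer $D$, there is $C$ with the following property. For all large $L\in4\mathbb N$, there are a polynomial $F$ and a continuous positive density $\tilde a$ such that*

$$\deg F\le DL+C,\qquad\|F\|_\infty\le C,\qquad\|\tilde a-a\|_\infty\le\delta,\qquad|p_F(0)-v|\le\delta,$$

*and $\tilde a$ and $p_F$ have the same moments up to degree $(D+1)L-C$.*

*Proof.* We use the Bessel expansion $e^{t\cos\alpha}=I_0(t)+2\sum_{j\ge1}I_j(t)\cos j\alpha$. The function

$$e^{-M}I_0(M)=\frac1{2\pi}\int_0^{2\pi}e^{M(\cos\alpha-1)}d\alpha$$

takes every positive value on $\mathbb R$. Choose $M$ with $a(0)e^M/I_0(M)=v$. For $u\in[0,1]$, put $t=M(1-x_1^2)u$, where $x_1$ is the first coordinate of $x$. Then

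$$\frac{a(x)e^{t\cos\alpha}}{I_0(t)}=a(x)+\sqrt{1-x_1^2}\,\sum_{j\ge1}u\,b_j(x,u)\cos j\alpha.\tag{19}$$

The series converges uniformly, and each $b_j$ is continuous because $I_j(t)/t$ is entire.

Fix $\epsilon>0$. By the Weierstrass theorem, choose a real polynomial $A_0(x,u)$ within $\epsilon$ of $\log(a(x)/I_0(t))$. Choose also real polynomials $A_1,\dots,A_J$ such that truncating (19) at $J$ and replacing each $b_j$ by $A_j$ causes an error of at most $\epsilon$.

There is a real polynomial $\Theta$ with $\Theta(0)=0$ and $\Theta(1)=1$ that maps the unit circle into any prescribed complex neighborhood of $[0,1]$. Indeed, $1-(1-\zeta)^\gamma$ stays within $O(\gamma)$ of $[0,1]$ on the circle. For $0<\gamma<1$, its Taylor coefficients are nonnegative and sum to one, so a normalized partial sum works.

Let $D$ be at least the degrees in $\zeta$ of $\Theta(\zeta)$ and $A_0(x,\Theta(\zeta))$. With $\zeta=e^{iL\arccos x_1}$, define

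$$F(x)=\operatorname{Re}\big\{A_0(x,\Theta(\zeta))+M(1-x_1^2)\Theta(\zeta)\zeta^{-D}\big\},$$

$$\Psi(x)=\sqrt{1-x_1^2}\,\operatorname{Re}\sum_{j=1}^J\Theta(\zeta)A_j(x,\Theta(\zeta))\zeta^{jD}.$$

The function $\operatorname{Re}\zeta^k$ is the Chebyshev polynomial of degree $|k|L$ in $x_1$. Thus $F$ is a polynomial of degree at most $DL+C$, bounded uniformly in $L$. Because $\Theta(0)=0$, only powers $\zeta^k$ with $k\ge D+1$ occur in $\Psi$. By Chebyshev orthogonality in $x_1$, $\Psi$ is orthogonal to all polynomials of degree at most $(D+1)L-C$.

Now compare with (19), taking $e^{i\alpha}=\zeta^D$ and letting $u$ be the point of $[0,1]$ nearest to $\Theta(\zeta)$. If the neighborhood above is small enough, then

$$\|e^F-\Psi-a\|_\infty\le C_0\epsilon,$$

where $C_0$ depends only on $a$ and $M$. At $x=0$ we have $\zeta=1$, so $|F(0)-\log v|\le\epsilon$. Since $\int\Psi=0$, we also have $|\int e^F-1|\le2^dC_0\epsilon$. For small $\epsilon$, the density $\tilde a=(e^F-\Psi)/\int e^F$ has all the required properties. ∎

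*Proof of Theorem 2.* Let $\boldsymbol v$ be a probability vector with positive rational entries, and let $j\ge1$. Let $O_{\boldsymbol v,j}\subset\mathcal P$ consist of the systems for which some $N\ge j$ satisfies

$$\Pr\big(|\hat{\boldsymbol\pi}_E(0)-\boldsymbol v|+|\hat{\boldsymbol\pi}_V(0)|<1/j\big)>1-2^{-j}.$$

For fixed $N$, this probability is continuous on $\mathcal P$. Hence $O_{\boldsymbol v,j}$ is open.

To see that it is dense, take $(a_l)\in\mathcal P$. Apply Lemma 6 to each $a_l/w_l$ with target $v_l/w_l$, using common $\delta$, $D$ and $L$. The system $(w_l\tilde a_l)$ is within $\delta$ of $(a_l)$. Put

$$K=DL+C,\qquad\eta=\frac1{2D},\qquad N=\big\lceil K^{(1+\eta/2)K}\big\rceil,$$

and let $L\to\infty$. Eventually $(1+\eta)K\le(D+1)L-C$, and $N_l/N\to w_l$ in probability. We apply Lemma 5 conditionally on the counts. With probability tending to one,

$$|\hat\alpha_{\mathsf{post},l}(0)/N-v_l|\le2\delta\quad\text{for all }l.$$

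By (1), the new system lies in $O_{\boldsymbol v,j}$ when $\delta$ is small and $L$ is large.

Thus $\bigcap_{\boldsymbol v,j}O_{\boldsymbol v,j}$ is a dense $G_\delta$ set. For a system in it, the Borel–Cantelli lemma shows that a.s. every such $(\boldsymbol v,\mathbf0)$ is a cluster point of $(\hat{\boldsymbol\pi}_E(0),\hat{\boldsymbol\pi}_V(0))$. The set of cluster points is closed, so the same holds for every probability vector. ∎

## 6 Conclusion

We studied the convergence of the DLGP when nothing is known about the system. With Matérn kernels, it is consistent in integrated error for every system, and its pointwise convergence and rate follow from conditions at the point alone. With the Gaussian kernel, pointwise convergence fails for generic continuous systems. Two questions remain: 1) pointwise convergence at the inputs excluded in Remark 2, and 2) hyper-priors without compact support, such as the half-normal priors in the experiments of [1], which neither theorem covers.
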